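# SHARP ASYMPTOTICS OF COVARIANCE CLUSTERING WITH THE SIGN INNER PRODUCT KERNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider $n$ samples from a centered Gaussian mixture in dimension $p$, of which only the signs of the pairwise inner products are kept. Each sign is a fair coin, whatever the classes. Assume that the number of classes is fixed, that the covariances $C_a$ are bounded with $\operatorname{tr}C_aC_b$ of order $p$, and that $n$ is at most of the order of an explicit size $n_*\le p^{2/3}$. We prove that the sign matrix then carries the same information on the labels, up to $n^{7/8+o(1)}$, as independent Gaussian measurements attached to its triangles and four-cycles. For two equiprobable classes whose normalized third or fourth moments stay apart, $n_*$ is the critical sample size for clustering. We find the exact phase transition and the optimal pairwise error in two cases. For asymptotically free covariances with a common spectrum, other than that of a scaled projector, the transition lies at an explicit multiple of $p^{1/2}$. For two subspaces of equal dimension with dispersed principal angles, it lies at an explicit multiple of $p^{2/3}$. A polynomial-time algorithm attains both thresholds.

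*Index Terms*— Kernel clustering, sign kernel, random geometric graphs, phase transitions, random matrices.

## I. INTRODUCTION

Kernel clustering replaces data $x_1,\dots,x_n\in\mathbb R^p$ by a matrix of similarities. Random matrix theory describes what the eigenvectors of this matrix reveal about a Gaussian mixture when $n$ and $p$ are comparable [2]. For smooth inner product kernels $f$, Tiomoko Ali, Kammoun and Couillet [1] showed that the covariance signal is weighted by $f''(0)$. For two classes with equal means and free, identically distributed covariances, they found that tuning $f$ removes the phase transition. Finer covariance differences are treated in [3], and non-smooth kernels in [4], where the second Hermite coefficient of $f$ replaces $f''(0)$.

These results concern eigenvectors. They do not say how much information the kernel matrix itself contains. The gap between the two questions is widest for the sign kernel, the simplest quantized kernel [5]. Each entry is then independent of the labels. Moreover, the symmetry $x_i\mapsto-x_i$ gives independent random signs to the coordinates of every eigenvector. Any information on the classes must lie in the dependence between entries.

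The sign matrix is a dense random geometric graph. Such graphs can be distinguished from independent edges once $n^3\gg p$ [6]. Anisotropic versions of this result are in [7, 8], and the critical window is described in [9]. Recent detection bounds study the posterior law of the latent points [10]. The detection of a geometric subgraph planted among independent edges, with no density signal, is treated in [11, 12]. Recovery of classes that differ in their means is studied in [13, 14]. For block models with conditionally independent edges, the mutual information reduces to that of a spiked Gaussian matrix [15]. In our problem the edges are dependent, $n^3/p$ diverges polynomially, and the dependence is the only signal. To our knowledge, no sharp recovery threshold was known in this setting.

We show that, up to the critical sample size, the triangles and four-cycles act as independent measurements of the labels, although they are all computed from only $\binom n2$ bits. In the example of [1], a phase transition reappears, at $n\asymp\sqrt p$. Its location is set by a Hankel determinant of the covariance spectrum. This determinant vanishes for subspaces, and four-cycles then produce a transition at $n\asymp p^{2/3}$.

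*Notation:* $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, $\circ$ is the entrywise product, and $P=I_n-\frac1n\mathbf 1\mathbf 1^{\mathsf T}$. Mutual information is in nats. The letter $Z$ denotes standard Gaussian variables, $\Phi$ is their distribution function, and $c=\sqrt{2/\pi}$.

## II. MODEL AND MAIN RESULTS

Fix $k$, and let $y\in\{1,\dots,k\}^n$ be a random label vector with an arbitrary law. Given $y$, the vectors $x_i\sim\mathcal N(0,C_{y_i})$ are independent. The covariances are deterministic and may depend on $p$. We observe
$$A_{ij}=\operatorname{sign}(x_i^{\mathsf T}x_j)\quad(i\ne j),\qquad A_{ii}=0 .$$

**Assumption 1** (Covariances). *For a constant $K$ and all classes $a,b$, we have $\|C_a\|\le K$ and $\sigma_{ab}^2\triangleq\frac1p\operatorname{tr}C_aC_b\ge1/K$.*

Define the normalized moments and their oscillations by
$$\kappa_{a_1\cdots a_\ell}\triangleq\frac{\frac1p\operatorname{tr}C_{a_1}\cdots C_{a_\ell}}{\sigma_{a_1a_2}\sigma_{a_2a_3}\cdots\sigma_{a_\ell a_1}},\qquad \delta_\ell\triangleq\max\kappa_{a_1\cdots a_\ell}-\min\kappa_{a_1\cdots a_\ell}.$$

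**Assumption 2** (Growth rate). *As $p\to\infty$, we have $n\to\infty$ and $n=O(n_*)$, where*
$$n_*\triangleq\min\{p^{1/2}/\delta_3,\ p^{2/3}\}.$$

Throughout, $\gamma$ ranges over the cycles of length $|\gamma|\in\{3,4\}$ in the complete graph on $\{1,\dots,n\}$. Let $\kappa_\gamma(y)$ be the moment indexed by the labels read along $\gamma$. It depends neither on the starting point nor on the direction. Put
$$\theta_\gamma(y)\triangleq\begin{cases}c^3p^{-1/2}\,(\kappa_\gamma(y)-\kappa_{111}),&|\gamma|=3,\\ c^4p^{-1}\,\kappa_\gamma(y),&|\gamma|=4.\end{cases}$$
Let $Y_\gamma=\theta_\gamma(y)+Z_\gamma$, where the $Z_\gamma$ are independent of each other and of everything else.

**Theorem 1** (Gaussian equivalent). *Under Assumptions 1 and 2, uniformly in the law of $y$,*
$$|I(y;A)-I(y;Y)|\le n^{7/8+o(1)}.$$

Since the law of $y$ is arbitrary, the bound also holds conditionally on any side information that is independent of the observations given $y$. The model $Y$ is a finite-rank spiked tensor model. For i.i.d. labels, the limiting mutual information of such models is computed in [16].

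Now take two classes, with i.i.d. uniform labels coded as $y_i=\pm1$. We measure performance by
$$\rho_n\triangleq\mathbb E\big[\mathbb E[y_1y_2\mid A]^2\big].$$
Thus $1-\rho_n$ is the least mean square error in estimating whether two points share a class. If $y'$ is drawn from the posterior given $A$ and $R=y^{\mathsf T}y'/n$, then $\mathbb ER^2=\rho_n+O(1/n)$. By Cauchy–Schwarz, every estimator $\hat y\in\{\pm1\}^n$ satisfies $\mathbb E(\hat y^{\mathsf T}y/n)^2\le(\mathbb ER^2)^{1/2}$. Hence $\rho_n\to0$ means that no method beats a random guess. If $\rho_n\to1$, then $y'$ misclassifies $o(n)$ points, up to a swap of the classes.

**Theorem 2** (Critical sample size). *Consider two classes with i.i.d. uniform labels, under Assumption 1.*

1. *If $\delta_4=0$, then $A$ is independent of $y$ for every $n$.*
2. *If $\liminf(\delta_3+\delta_4)>0$ as $p\to\infty$, then $\rho_n\to0$ when $n/n_*\to0$, and $\rho_n\to1$ when $n/n_*\to\infty$.*
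3. *The hypothesis of item 2 holds if $C_1\succeq I_p/K$ and $\operatorname{tr}C_1C_2\le(1-1/K)\|C_1\|_F\|C_2\|_F$.*

Triangles may therefore fail to separate two classes, but if four-cycles fail exactly, so does every statistic of $A$. For well-conditioned covariances of distinct shapes, $n\gg p^{2/3}$ always suffices.

## III. SPECIAL CASES

We keep two classes with i.i.d. uniform labels, and Assumption 1. In each case below, $\lambda$ is assumed to exist in $(0,\infty)$, which implies Assumption 2.

**Case F (free covariances).** The normalized traces of products of at most three of the matrices $C_1,C_2$ converge to the moments of two free variables with a common law $\nu$. The moments $m_j$ of $\nu$ satisfy $m_1m_3>m_2^2$. Set $\ell=3$ and
$$D=\frac{m_1m_3-m_2^2}{m_1m_2^{3/2}},\qquad\lambda=\lim\frac{D^2n^2}{2\pi^3p},\qquad\xi(q)=\frac{\lambda q^2}2 .$$
This is the setting of [1, Section III] with zero means, conditionally on the covariances. By Cauchy–Schwarz, $D=0$ only when $\nu$ is the spectrum of a scaled projector. This leads to the second case.

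**Case S (subspaces).** The matrices $C_1,C_2$ are orthogonal projectors of the same rank $d$. Set $\ell=4$ and
$$D=\frac{d\operatorname{tr}[(C_1C_2)^2]}{(\operatorname{tr}C_1C_2)^2}-1,\qquad\lambda=\lim\frac{3D^2n^3}{8\pi^4d^2},\qquad\xi(q)=\lambda\Big(\frac{q^2}2+\frac{q^4}{12}\Big).$$
We assume $\liminf D>0$. Here $D$ is the variance of the squared cosines of the principal angles, divided by their squared mean.

**Theorem 3** (Phase transition). *In Cases F and S, $\rho_n\to q_*^2$ and $|R|\to q_*$ in probability. If $\lambda\le1$, then $q_*=0$. If $\lambda>1$, then $q_*$ is the unique positive solution of*
$$q=\mathbb E\tanh\big(\xi'(q)+\sqrt{\xi'(q)}\,Z\big).$$

For the Wishart covariances with $2p$ degrees of freedom simulated in [1], we have $(m_1,m_2,m_3)=(1,\frac32,\frac{11}4)$. The transition is at $n^2\sim27\pi^3p$. For two independent uniformly random subspaces with $d/p$ converging in $(0,1)$, we have $D\sim1-d/p$. The transition is at $n^3\sim8\pi^4d^2/(3(1-d/p)^2)$.

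We now describe an algorithm. For a partially revealed sign matrix $B$, with zeros in the hidden positions, put $N=B\circ B$, $b=c^3\kappa_{111}/\sqrt p$, and
$$\Psi(B)\triangleq bB^2-b^2\big[(N\circ B^2)B+B(N\circ B^2)\big].\tag{1}$$
Reveal the edges in a uniformly random order. Let $\gamma$ be a cycle of length $\ell$ whose last revealed edge is $e$, and let $B$ hold the edges revealed before $e$. Set
$$T_\gamma=(A_e-\Psi_e(B))\prod_{f\in\gamma\setminus e}A_f .$$
In Case F, let $\omega=1/n$, and let $a_\gamma(i,j)=1$ for all pairs of vertices of $\gamma$. In Case S, let $\omega=(3n^3/2)^{-1/2}$, and let $a_\gamma(i,j)$ be $+1$ on the two diagonals of $\gamma$ and $-1$ on its four sides. Form the matrix
$$M_{ij}=\omega\sum_{|\gamma|=\ell,\ \gamma\ni i,j}a_\gamma(i,j)\,T_\gamma\quad(i\ne j),\qquad M_{ii}=0 .$$
In Case F, this is a recentered version of $A\circ A^2/n$. Finally, let $\hat X$ maximize $\operatorname{tr}(PMPX)$, to within $o(n)$, over the matrices $X\succeq0$ with unit diagonal. Output $\hat y=\operatorname{sign}(g)$ with $g\sim\mathcal N(0,\hat X)$.

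**Theorem 4** (Efficient clustering). *In Cases F and S, if $\lambda>1$, this polynomial-time estimator satisfies $\liminf\mathbb E(\hat y^{\mathsf T}y/n)^2>0$.*

The proofs are given in the Appendix.

## IV. CONCLUDING REMARKS

A kernel matrix can contain the classes even though none of its entries, and none of its eigenvectors, correlates with them. For the sign kernel, short cycles account for this information to leading order, up to the critical sample size. Our analysis requires zero means and a fixed number of classes, and Theorem 1 stops at $n=O(p^{2/3})$. Covariances so close that more samples are needed remain to be studied. We also do not claim that the algorithm reaches the optimal error above the threshold.

## APPENDIX: PROOFS

### A. Conventions and a priori bounds

Put $\varepsilon=n^{-1/4}$. Assumption 2 gives
$$\sqrt{n/p}\lesssim\varepsilon,\qquad p^{-1/2}\lesssim\varepsilon^3,\qquad\delta_3\sqrt{n/p}\lesssim\varepsilon^2,\qquad|\theta_\gamma|\lesssim n^{-(|\gamma|-1)/2}.$$
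Give each edge an independent uniform time in $[0,1]$. Let $B=B_t$ keep the entries of $A$ with time at most $t$, and vanish elsewhere. Let $N=B\circ B$, and let $\mathcal U$ be the set of hidden edges.

We write $U\prec u$ if $\|U\|_{L^r}\le n^{o(1)}u$ for each fixed $r$, uniformly in $y$, $t$ and all indices. This relation is preserved by products, by conditional expectations, and by maxima of polynomially many variables. An $n\times n$ matrix is $O_F(u)$ if its Frobenius norm is $\prec nu$. An event is *overwhelming* if its complement has probability smaller than every power of $1/n$. The standard concentration inequalities used below can be found in [17].

In Sections A and B we condition on $y$. For a word $w=a_1\cdots a_r$ of classes, possibly empty, let
$$S^w_{ij}=\frac{x_i^{\mathsf T}C_{a_1}\cdots C_{a_r}x_j}{p\,\sigma_{y_ia_1}\sigma_{a_1a_2}\cdots\sigma_{a_ry_j}} .$$
For the empty word, the denominator is $p\sigma_{y_iy_j}$. Let $E^w$ be the off-diagonal part of $S^w$, and put $G^w=\sqrt pE^w$ and $G=G^\emptyset$. Thus $A=\operatorname{sign}G$.

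Write $X_{-m}=(x_i)_{i\ne m}$. Given $X_{-m}$, the vector $g=(G_{im})_{i\neq m}$ is $\mathcal N(0,\Sigma)$, where $\Sigma$ is $S^{y_m}$ with row and column $m$ removed. Let $\mu_{im}$ and $v_{im}$ be the mean and variance of $G_{im}$ given $X_{-m}$ and the other coordinates of $g$.

**Lemma 1.**

1. *For $1\le|w|\le3$, we have $S^w_{ii}-\kappa_{y_iw}\prec\varepsilon^3$ and $\|E^w\|\prec\varepsilon$.*
2. *We have $\mu_{im}\prec\varepsilon$, $v_{im}-1\prec\varepsilon^2$ and $1/v_{im}\prec1$.*
3. *We have $\|B\|\lesssim\sqrt n$ on an overwhelming event. For deterministic diagonal $\Delta$ with $\|\Delta\|\le1$, we have $\|N\circ(B\Delta B)\|\prec n$.*

*Proof.* (1) For unit vectors $u,u'$, the variable $u^{\mathsf T}S^wu'$ has mean $\sum_iu_iu_i'\kappa_{y_iw}$. It is a quadratic form of norm $O(1/p)$ in a Gaussian vector of $\mathbb R^{2p}$ with bounded covariance. By the Hanson–Wright inequality, it deviates from its mean by $s$ with probability at most $2e^{-c_0p\min(s,s^2)}$, for some $c_0>0$. Apply this to coordinate vectors and to a net of the sphere.

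(2) The matrix $\Sigma$ is the Gram matrix of independent Gaussian vectors whose covariances have trace $1$ and norm $O(1/p)$. Each covariance therefore has at least $c_1p$ eigenvalues above $1/(2p)$, for some $c_1>0$. Now $v_{im}=1/(\Sigma^{-1})_{ii}$ is the squared distance from one of these vectors to the span of the others. It stochastically dominates $\chi^2_{\lfloor c_1p\rfloor-n}/(2p)$, so $1/v_{im}\prec1$ and $\operatorname{tr}\Sigma^{-1}\prec n$.

Since $\kappa_{ab}=1$, the event $\|\Sigma-I\|\le\frac12$ is overwhelming. Hence $\|\Sigma^{-1}\|\prec1$. By the Schur complement formula,
$$\operatorname{Var}(\mu_{im}\mid X_{-m})=\Sigma_{ii}-v_{im}\le\|E^{y_m}\|^2\|\Sigma^{-1}\|\prec\varepsilon^2 .$$
As $\mu_{im}$ is conditionally centered Gaussian, item 2 follows.

(3) If $\|\Sigma-I\|\le\frac12$, the sign vector of $\mathcal N(0,\Sigma)$ is subgaussian with an absolute constant, as observed in [18]. Indeed, write the Gaussian vector as $g'+g''$, with independent summands and $g'\sim\mathcal N(0,I/2)$. Apply Hoeffding's lemma given $g''$. Then apply Gaussian concentration to the conditional means, which are odd Lipschitz functions of the coordinates of $g''$.

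Use this successively for the columns of the upper triangular part of $B$, conditioning on $N$ and $x_1,\dots,x_{m-1}$ at column $m$. Discard a column if the covariance condition fails; on an overwhelming event none is discarded. Each bilinear form in two fixed unit vectors is then subgaussian, and a net argument gives $\|B\|\lesssim\sqrt n$.

For the last claim, color the vertices independently and uniformly with three colors, with coordinate projectors $P_1,P_2,P_3$. Then $N\circ(B\Delta B)$ is $27$ times the average over colorings of $N\circ H$, where $H=P_1BP_2\Delta BP_3$. The entries of $N$ between colors 1 and 3 are independent Bernoulli$(t)$ variables, independent of $H$. The matrix Bernstein inequality, applied given $H$, bounds the conditional moments of $\|N\circ H\|$ at scale $\|H\|\log n$. Finally, $\|H\|\prec n$. ∎

### B. The conditional mean of a hidden edge

For a family $\varphi=(\varphi_\gamma)$ of cycle weights, define
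$$F_e(\varphi)=\sum_{\gamma\ni e}\varphi_\gamma\prod_{f\in\gamma\setminus e}B_f .$$
Write $\langle\cdot\rangle=\mathbb E[\,\cdot\mid y,B]$ and $h_e=\langle A_e\rangle$.

**Lemma 2.** *On hidden edges, $h_e\prec\varepsilon$ and $\Psi_e(B)\prec\varepsilon$. Moreover,*
$$\sum_{e\in\mathcal U}\big(h_e-\Psi_e(B)-F_e(\theta(y))\big)^2\prec n^{1/2}.$$

*Proof.* **Step 1: Gaussian regression.** Set $\Lambda_{im}=\mathbb E[(\Sigma^{-1}g)_i\mid X_{-m},B]$ for $i\ne m$, and $\Lambda_{mm}=0$. For a matrix $H$, define
$$(\mathcal L^wH)_{jm}=\sum_iE^{wy_m}_{ji}H_{im},\qquad\mathcal L=\mathcal L^\emptyset .$$
Splitting the columns by class shows that $\mathcal L^w$ maps $O_F(u)$ to $O_F(\varepsilon u)$.

Given $X_{-m}$, the variable $G^w_{jm}$ is jointly Gaussian with $g$, and its covariance with $G_{im}$ is $S^{wy_m}_{ji}$. Also, $B$ depends on $x_m$ only through $g$. Hence, for $j\ne m$,
$$\mathbb E[G^w_{jm}\mid X_{-m},B]=S^{wy_m}_{jj}\Lambda_{jm}+(\mathcal L^w\Lambda)_{jm}.\tag{2}$$

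**Step 2: expansion of $\Lambda$.** Write $\mu=\mu_{im}$ and $v=v_{im}$, so that $(\Sigma^{-1}g)_i=(G_{im}-\mu)/v$. Condition on $X_{-m}$, $B$ and the other coordinates of $g$. If the edge $im$ is hidden, this variable has mean zero, so $\Lambda_{im}=0$. If $B_{im}=s\in\{\pm1\}$, its mean is
$$\frac s{\sqrt v}\,\frac{\Phi'}{\Phi}\Big(\frac{s\mu}{\sqrt v}\Big)=cs-c^2\mu+O_\prec(\varepsilon^2).$$
Here we used that $\Phi'/\Phi$ has a bounded second derivative, and value $c$ and slope $-c^2$ at zero. In particular, $\Lambda_{im}-cB_{im}\prec\varepsilon$.

By (2),
$$\mathbb E[\mu_{im}\mid X_{-m},B]=(\Sigma_{ii}-v_{im})\Lambda_{im}+(\mathcal L\Lambda)_{im},$$
and the first term is $\prec\varepsilon^2$. Therefore
$$\Lambda=cB+O_F(\varepsilon),\qquad\Lambda=cB-c^3N\circ\mathcal LB+O_F(\varepsilon^2).\tag{3}$$

**Step 3: expansion of $\langle G^w\rangle$.** For $|w|\in\{1,2\}$, (2) and (3) give
$$\mathbb E[E^w_{jm}\mid X_{-m},B]=cp^{-1/2}\kappa_{y_jwy_m}B_{jm}+r^w_{jm},\qquad\|r^w\|_F\prec n\varepsilon p^{-1/2}\lesssim\sqrt n\,\varepsilon^2.\tag{4}$$
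For $|w|\le1$, define
$$\Pi^w_{jm}=p^{-1/2}\sum_i\kappa_{y_jwy_my_i}B_{ji}B_{im},\qquad\Pi=\Pi^\emptyset .$$
Splitting by classes and using Lemma 1(3), we get $\Pi^w=O_F(\varepsilon)$ and $\|N\circ\Pi\|\prec\sqrt n\,\varepsilon$.

By (4) and $\|B\|\prec\sqrt n$, we have $\langle\mathcal L^wB\rangle=c\Pi^w+O_F(\varepsilon^2)$. Insert this and (3) in (2). For each class $a$, off the diagonal,
$$\langle G^a_{jm}\rangle=\kappa_{y_jay_m}(cB-c^4N\circ\Pi)_{jm}+c^2\Pi^a_{jm}+O_F(\varepsilon^2).\tag{5}$$

**Step 4: hidden entries.** Identities in this step are restricted to hidden entries $jm$. There $B_{jm}=\Lambda_{jm}=0$, so (2) and (3) give
$$\langle G\rangle=c\langle\mathcal LB\rangle-c^3\langle\mathcal L(N\circ\mathcal LB)\rangle+O_F(\varepsilon^3).\tag{6}$$
By (5) and $\|B\|/\sqrt p\prec\varepsilon$, the first term equals, up to $O_F(\varepsilon^3)$,
$$c^2\Pi_{jm}+\frac{c^3}p\sum_{i,l}\kappa_{y_jy_my_iy_l}B_{jl}B_{li}B_{im}-\frac{c^5}{\sqrt p}\sum_i\kappa_{y_jy_my_i}(N\circ\Pi)_{ji}B_{im}.\tag{7}$$
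For the second term, write $a=y_m$ and
$$\mathcal L(N\circ\mathcal LB)_{jm}=\sum_{i,l}E^a_{ji}N_{im}E^a_{il}B_{lm}.$$
Only $l\notin\{i,j\}$ contributes, since $E^a_{ii}=B_{jm}=0$. All factors other than $E^a_{il}$ are then functions of $(X_{-l},B)$. Inside $\langle\cdot\rangle$ we may thus replace $E^a_{il}$ by the right side of (4).

The terms containing $r^a$ have Frobenius norm at most $\sum_a\|E^a\|\|r^a\|_F\|B\|\prec n\varepsilon^3$. What remains is $c\langle\mathcal L(N\circ\Pi)\rangle$. Since $N\circ\Pi$ is a function of $(y,B)$, we may apply (4) again. The new error is at most $\sum_a\|\langle r^a\rangle\|_F\|N\circ\Pi\|\prec n\varepsilon^3$. The second term of (6) is therefore
$$-\frac{c^5}{\sqrt p}\sum_i\kappa_{y_jy_my_i}B_{ji}(N\circ\Pi)_{im}+O_F(\varepsilon^3).\tag{8}$$
In (8) and in the last term of (7), replace every third-order moment by $\kappa_{111}$, including those inside $\Pi$. The Frobenius error is $\lesssim\delta_3p^{-1}\|B\|^2\|B\|_F\prec n\varepsilon^3$. Since $B_{jm}=0$, the middle sum in (7) runs only over four-cycles with distinct vertices. We obtain
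$$c\langle G\rangle=\Psi(B)+F(\theta(y))+O_F(\varepsilon^3).$$
On a hidden edge $e$, we have $\langle G_e\rangle=\langle\mu_e\rangle$ and
$$h_e=\langle2\Phi(\mu_e/\sqrt{v_e})-1\rangle=c\langle\mu_e\rangle+O_\prec(\varepsilon^3).$$
This proves $h_e\prec\varepsilon$. It also proves the main estimate, since $n^2\varepsilon^6=n^{1/2}$.

**Step 5: the size of $\Psi$.** As in Lemma 1(3), column $m$ of $B$ is subgaussian given $(X_{-m},N)$, on an overwhelming event. Hence $(B^2)_{jm}\prec\sqrt n$ for $j\ne m$. If $jm$ is hidden, row $j$ of $N\circ B^2$ is a function of $(X_{-m},N)$, and its norm is $\prec n$. Thus $((N\circ B^2)B)_{jm}\prec n$, and likewise for the transpose. So $\Psi_e\prec\varepsilon$. ∎

### C. Decoupling the cycles

Call $\varphi$ *admissible* if $|\varphi_\gamma|\lesssim n^{-(|\gamma|-1)/2}$ and if, for some coloring of the vertices with $O(1)$ colors, $\varphi_\gamma$ depends only on the colors along $\gamma$.

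**Lemma 3.** *Let $(\varphi,\varphi')$ be a random pair of admissible families taking at most $e^{O(n)}$ values. It may depend on $(y,B)$ in any way. Then*
$$\mathbb E\sum_{e\in\mathcal U}F_e(\varphi)F_e(\varphi')=(1-t)\,\mathbb E\sum_\gamma|\gamma|\,t^{|\gamma|-1}\varphi_\gamma\varphi'_\gamma+O(n^{7/8+o(1)}),$$
$$\mathbb E\sum_{e\in\mathcal U}\min\{|F_e(\varphi)|^3,F_e(\varphi)^2\}\le n^{3/4+o(1)}.$$
*When $\|B\|\lesssim\sqrt n$, we also have $\max_{\mathcal U}|F_e(\varphi)|\lesssim1$ and $\sum_{\mathcal U}F_e(\varphi)^2\lesssim n$.*

*Proof.* On hidden entries, $F(\varphi)$ agrees with a matrix $\tilde F(\varphi,B)$ that is a sum of $O(1)$ terms of the forms
$$n^{-1}\Delta_1B\Delta_2B\Delta_3,\qquad n^{-3/2}\Delta_1B\Delta_2B\Delta_3B\Delta_4 .$$
The $\Delta_i$ are bounded diagonal matrices determined by $\varphi$. Rows of $B$ have norm at most $\sqrt n$, so the last assertion follows.

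Let $\mathbb Q_t$ be the law that $B$ would have if the signs were independent and uniform. Data processing, the chain rule and convexity give
$$\mathrm{KL}(\mathrm{Law}(B\mid y)\,\|\,\mathbb Q_t)\le\sum_e\mathbb E\big[(2\Phi(\mu_e/\sqrt{v_e})-1)^2\mid y\big]\le n^{3/2+o(1)}.$$
Conditioning further on $(\varphi,\varphi')$ increases the average divergence by $I(\varphi,\varphi';B\mid y)=O(n)$.

Marton's inequality [19] states that a law $\mathbb P$ and a product law $\mathbb Q$ on $L$ coordinates can be coupled with expected Hamming distance at most $\sqrt{L\,\mathrm{KL}(\mathbb P\|\mathbb Q)/2}$. Apply it conditionally on $(y,\varphi,\varphi')$. We obtain $B^*\sim\mathbb Q_t$, independent of $(y,\varphi,\varphi')$, which differs from $B$ in at most $n^{7/4+o(1)}$ entries on average.

Both $\|B\|$ and $\|B^*\|$ are $\lesssim\sqrt n$ on an overwhelming event. Telescoping the products gives
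$$\mathbb E\|\tilde F(\varphi,B)-\tilde F(\varphi,B^*)\|_F^2\le n^{3/4+o(1)}.\tag{9}$$
Every off-diagonal entry of $\tilde F(\varphi,B^*)$ is $\prec n^{-1/2}$. For self-avoiding paths this follows from hypercontractivity, and only $O(n)$ other walks of length three contribute.

It follows that replacing $\mathcal U$ by the hidden set of $B^*$ also costs at most $n^{3/4+o(1)}$ in expected squared Frobenius norm. By Cauchy–Schwarz, the first expectation in the lemma changes by at most $n^{1/2+3/8+o(1)}$ when $B$ is replaced by $B^*$. For $B^*$, the identity holds without error, because products along distinct paths are orthogonal.

The second estimate follows from (9) and the inequality $\min(|u|^3,u^2)\le8|u^*|^3+4(u-u^*)^2$. ∎

### D. Proof of Theorem 1

Let $Y^s_\gamma=\sqrt{s_{|\gamma|}}\,\theta_\gamma(y)+Z_\gamma$, and let $\mathcal O=(B_t,Y^s)$. Define
$$\mathcal I(t,s)=I(y;\mathcal O),\qquad V_j=\sum_{|\gamma|=j}\mathbb E\operatorname{Var}(\theta_\gamma(y)\mid\mathcal O)=O(n).$$
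The I-MMSE identity [20] gives $\partial_{s_j}\mathcal I=V_j/2$.

Put $\chi(u)=\frac{1+u}2\log(1+u)+\frac{1-u}2\log(1-u)$ and $\bar h_e=\mathbb E[h_e\mid\mathcal O]$. Each hidden edge is revealed at rate $1/(1-t)$, and $Y^s$ is independent of $A$ given $y$. Hence
$$(1-t)\,\partial_t\mathcal I=\mathbb E\sum_{e\in\mathcal U}\big(\chi(h_e)-\chi(\bar h_e)\big),\qquad0\le\partial_t\mathcal I\le n^2 .$$
For $|u|\le1$ and $|\bar u|\le\frac12$,
$$\chi(u)-\chi(\bar u)-\chi'(\bar u)(u-\bar u)=\tfrac12(u-\bar u)^2\big(1+O(u^2+\bar u^2)\big).$$
Apply this on the overwhelming $\mathcal O$-measurable event $\max_{\mathcal U}|\bar h_e|\le\frac12$. The linear term has conditional mean zero. We have $h_e,\bar h_e\prec\varepsilon$, and $\Psi(B)$ is $\mathcal O$-measurable. Lemma 2 and the bound $\sum_{\mathcal U}F_e^2\prec n$ then give
$$(1-t)\,\partial_t\mathcal I=\tfrac12\,\mathbb E\sum_{e\in\mathcal U}\operatorname{Var}\big(F_e(\theta(y))\mid\mathcal O\big)+O(n^{3/4+o(1)}).$$
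Draw $y'$ from the posterior given $\mathcal O$. Each variance is half the conditional mean of $F_e(\theta(y)-\theta(y'))^2$. Lemma 3, with $\varphi=\varphi'=\theta(y)-\theta(y')$, yields
$$\partial_t\mathcal I=\tfrac12\big(3t^2V_3+4t^3V_4\big)+O\Big(\frac{n^{7/8+o(1)}}{1-t}\Big).\tag{10}$$
The error is also $O(n^2)$, so its integral over $[0,1]$ is at most $n^{7/8+o(1)}$.

Fix $\tau\le1$, and follow the path $s_j=\tau^j-t^j$ for $0\le t\le\tau$. The main terms cancel, and
$$I(y;B_\tau)=I\big(y;Y^{(\tau^3,\tau^4)}\big)+O(n^{7/8+o(1)}).\tag{11}$$
Taking $\tau=1$ proves the theorem. ∎

We record one more consequence. Let $V_j^A$ denote $V_j$ for $\mathcal O=A$. At $s=0$ we have $V_j\ge V^A_j$, so integrating (10) from $\tau$ to $1$ gives
$$\tfrac12\sum_{j=3,4}(1-\tau^j)V^A_j\le I(y;A)-I(y;B_\tau)+o(n).\tag{12}$$

### E. Proof of Theorem 2

**Items 1 and 3.** Rescaling a covariance changes neither $A$ nor $\kappa$. So assume $\sigma_{11}=\sigma_{22}=1$, and put $r=\sigma_{12}^2\in(0,1]$. Expanding the square gives
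$$\tfrac1p\big\|C_1^{1/2}(C_2-rC_1)C_1^{1/2}\big\|_F^2=r^2(\kappa_{1212}-2\kappa_{1112}+\kappa_{1111})\le2\delta_4 .\tag{13}$$
The left side is at least $\lambda_{\min}(C_1)^2(1-r^2)$. This proves item 3.

Suppose $\delta_4=0$, and let $\Gamma=C_1^{1/2}C_2^{1/2}$. By (13) and its mirror image, $\Gamma\Gamma^{\mathsf T}=rC_1^2$ and $\Gamma^{\mathsf T}\Gamma=rC_2^2$. The polar decomposition gives an orthogonal $U$ with $\Gamma=\sqrt r\,C_1U$ and $C_2=U^{\mathsf T}C_1U$.

Write $x_i=C_{y_i}^{1/2}z_i$ with $z_i$ standard Gaussian. Set $\tilde z_i=z_i$ in class 1 and $\tilde z_i=Uz_i$ in class 2. Then $x_i^{\mathsf T}x_j$ equals $\tilde z_i^{\mathsf T}C_1\tilde z_j$ times $1$ or $\sqrt r$. The $\tilde z_i$ are jointly independent of $y$, and hence so is $A$.

**Item 2.** At fixed $p$, the quantity $\rho_n$ is nondecreasing in $n$. Suppose first that $n=o(n_*)$. By monotonicity we may assume $n\to\infty$. Then
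$$I(y;Y)\le\tfrac12\sum_\gamma\operatorname{Var}\theta_\gamma(y)\lesssim\frac{n^3\delta_3^2}p+\frac{n^4}{p^2}=o(n).$$
By Theorem 1, $I(y;y')\le I(y;A)=o(n)$. For independent uniform sign vectors, $\mathbb Ee^{nR^2/4}\le\sqrt2$. The entropy inequality thus gives $\frac n4\mathbb ER^2\le I(y;y')+\log\sqrt2$, and $\rho_n\to0$.

Now let $n=\lceil Ln_*\rceil$, with $L\ge1$ fixed. By (12) at $\tau=0$, we have $V_3^A+V_4^A\le2n\log2+o(n)$. Both $y$ and $y'$ are asymptotically balanced. So each of the four values of $(y_i,y_i')$ has frequency at least $(1-|R|)/4-o_{\mathbb P}(1)$. Counting the cycles on which $\kappa_\gamma(y)$ is maximal and $\kappa_\gamma(y')$ is minimal, we get
$$V^A_j=\tfrac12\mathbb E\sum_{|\gamma|=j}\big(\theta_\gamma(y)-\theta_\gamma(y')\big)^2\gtrsim n^jp^{2-j}\delta_j^2\,\big(\mathbb E(1-|R|)^4-o(1)\big).$$
If $n_*=\sqrt p/\delta_3$, the prefactor is at least $L^2n$ for $j=3$. Otherwise $\delta_3\le p^{-1/6}$, so $\delta_4\gtrsim1$, and the prefactor is $\gtrsim L^3n$ for $j=4$. In both cases $\limsup\mathbb E(1-|R|)^4\lesssim L^{-2}$. Let $L\to\infty$ and use monotonicity. ∎

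### F. Proof of Theorem 3

**Step 1: the cycle weights.** In Case F, freeness gives
$$\kappa_{111},\kappa_{222}\to m_3/m_2^{3/2},\qquad\kappa_{112},\kappa_{122}\to\sqrt{m_2}/m_1 .$$
These limits differ by $D$. The indicator that three labels agree is $\frac14(1+y_iy_j+y_jy_l+y_ly_i)$. Four-cycles contribute only $O(1)$ to $\sum_\gamma\theta_\gamma^2$.

In Case S, the identity $C_a^2=C_a$ gives $\kappa_{abc}=\sqrt{p/d}$ for all classes, so $\delta_3=0$. All fourth moments equal $p/d$, except $\kappa_{1212}=\kappa_{2121}=(1+D)p/d$. The indicator that labels alternate along the cycle $(i,j,l,m)$ is $\frac18(1+y_iy_l)(1+y_jy_m)(1-y_iy_j)$.

In both cases, for $|\gamma|=\ell$,
$$\theta_\gamma(y)=\text{const}+\omega\sqrt\lambda\Big(\sum_{\{i,j\}\subset\gamma}a_\gamma(i,j)y_iy_j+1_{\ell=4}\prod_{i\in\gamma}y_i\Big)+o(\omega),\tag{14}$$
where the constant is $O(\omega)$. For $z,z'\in\{\pm1\}^n$ with averages $\bar z,\bar z'$, summation over cycles gives
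$$\|\theta(z)-\theta(z')\|^2=2n\big(\xi(1)-\xi(z^{\mathsf T}z'/n)\big)+O(n|\bar z|+n|\bar z'|)+o(n).\tag{15}$$
Indeed, there are $\sim n^3/6$ triangles and $\sim n^4/8$ four-cycles. Products of monomials with different supports leave a factor $\bar z$ or $\bar z'$.

**Step 2: the Gaussian model.** Let $\xi$ be any even polynomial with nonnegative coefficients. Consider any observation $\theta(y)+Z$ that satisfies (15). We claim that its mutual information with $y$, divided by $n$, converges to $J(\xi)=\min_{q\in[0,1]}\mathcal J_\xi(q)$, where
$$\mathcal J_\xi(q)=\iota(\xi'(q))+\tfrac12d_\xi(q),\qquad d_\xi(q)=\xi(1)-\xi(q)-(1-q)\xi'(q).$$
Here $\iota(h)=h-\mathbb E\log\cosh(h+\sqrt hZ)$ is the information of the scalar binary Gaussian channel. Formulas of this type are known [15, 16]. For completeness we give the short argument of [21].

Using tensor powers of $z$, choose $u(z)$ with $u(z)^{\mathsf T}u(z')=n\xi(z^{\mathsf T}z'/n)$. Observe $\sqrt s\,u(y)$ and $\sqrt{1-s}\,\theta(y)$ in independent noises. By I-MMSE and (15), the derivative of the information in $s$ is $o(n)$, since posterior samples are marginally uniform. We may therefore replace $\theta$ by $u$.

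For the upper bound, put $h=\xi'(q)$, and interpolate in the same way between $\sqrt h\,y$ and $u(y)$. If $R_s$ is the posterior overlap, the derivative is
$$\tfrac n2\mathbb E[\xi(1)-\xi(R_s)-h(1-R_s)]\le\tfrac n2d_\xi(q),$$
by convexity of $\xi$. Hence $I/n\le\mathcal J_\xi(q)$.

For the lower bound, write
$$\frac In=\xi(1)-\frac1n\mathbb E\log2^{-n}\sum_ze^{Z^{\mathsf T}u(z)+n\xi(z^{\mathsf T}y/n)} .$$
By Gaussian concentration, at a cost $o(1)$ we may keep only the slice $z^{\mathsf T}y=nq$ with the largest expected logarithm. By symmetry, $q\ge0$. On this slice, interpolate between the processes $Z^{\mathsf T}u(z)$ and $\sqrt h\,g^{\mathsf T}z$, with $g$ standard Gaussian. Gaussian integration by parts and the same convexity inequality show that the normalized expected logarithm for the first exceeds that for the second by at most $d_\xi(q)/2$.

Now multiply each summand by $e^{h(z^{\mathsf T}y-nq)}=1$, and drop the constraint on $z$. This gives
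$$I/n\ge\xi(1)-\xi(q)-\tfrac12d_\xi(q)+hq-\mathbb E\log\cosh(h+\sqrt hZ)-o(1)=\mathcal J_\xi(q)-o(1).$$
The claim follows.

**Step 3: the minimizer.** Return to $\xi$ as in Case F or S. Let
$$\mathsf m(h)=2\iota'(h)=1-\mathbb E\tanh(h+\sqrt hZ)=e^{-h/2}\,\mathbb E\operatorname{sech}(\sqrt hZ).$$
Then $\mathcal J_\xi'(q)=\frac12\xi''(q)\,[\mathsf m(\xi'(q))-(1-q)]$.

The function $\operatorname{sech}$ is the characteristic function of a variable $S$ of variance one. Hence $\mathsf m(h)=\mathbb Ee^{-h(1+S^2)/2}$. So $-\log\mathsf m$ is concave, with value $0$ and slope $1$ at the origin.

Write $\xi'=\lambda f$, with $f(q)=q$ or $f(q)=q+q^3/3$. The ratio $-\log\mathsf m(\lambda f(q))/f(q)$ is nonincreasing and starts from $\lambda$. The ratio $-\log(1-q)/f(q)$ increases strictly from $1$ to $\infty$. To see this, subtract $1$ and expand the logarithm: each remaining term $q^j/(jf(q))$, with $j\ge2$, is increasing on $(0,1)$.

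Therefore $\mathcal J_\xi$ has the unique minimizer $q_*$ described in the theorem, and $\mathsf m(\xi'(q_*))=1-q_*$. By the envelope theorem,
$$J(\xi+s\zeta)=J(\xi)+\tfrac s2\big(\zeta(1)-\zeta(q_*)\big)+o(s)\tag{16}$$
as $s\downarrow0$, for $\zeta\in\{q^2,q^4,-\xi\}$.

**Step 4: the overlap given $A$.** For $j\in\{2,4\}$, add an independent Gaussian observation of $\sqrt{s\,n^{1-j}}\,y^{\otimes j}$. By Theorem 1 with side information and Step 2, the total information divided by $n$ tends to $J(\xi+sq^j)$. For each $n$, this normalized information is concave in $s$, with slope $\frac12(1-\mathbb ER^j)$ at $s=0$. So (16) gives
$$\limsup\mathbb ER^j\le q_*^j,\qquad j=2,4 .$$
In the other direction, (15) gives $V_\ell^A/n=\xi(1)-\mathbb E\xi(R)+o(1)$. By (11) and (12),
$$\tfrac12(1-\tau^\ell)\big(\xi(1)-\mathbb E\xi(R)\big)\le J(\xi)-J(\tau^\ell\xi)+o(1).$$
Let $n\to\infty$ and then $\tau\uparrow1$. By (16), $\liminf\mathbb E\xi(R)\ge\xi(q_*)$. Together with the upper bounds, this gives $\mathbb ER^2\to q_*^2$ and $\operatorname{Var}(R^2)\to0$. ∎

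### G. Proof of Theorem 4

We follow the smoothing and comparison scheme of [22], with Lemmas 2 and 3 in place of the independence of the edges. Let $W$ be an independent GOE matrix with off-diagonal variance $1/n$. Fix $s\in\{0,\sqrt\lambda\}$, and put
$$H_1=M-\tfrac sn\,yy^{\mathsf T},\qquad H_0=W+\tfrac{\sqrt\lambda-s}n\,yy^{\mathsf T}.$$

**Step 1: finite alphabets.** Fix a finite set $\mathcal Z$ and a symmetric function $\psi$ on $\mathcal Z^2$. For $z\in\mathcal Z^n$, let $Q_z=P\{\psi(z_i,z_j)\}_{i,j}P$. We claim that
$$\mathbb E\max_z\operatorname{tr}(H_1Q_z)=\mathbb E\max_z\operatorname{tr}(H_0Q_z)+o(n).\tag{17}$$
We have $\operatorname{tr}(MQ_z)=\sum_\gamma\varphi^z_\gamma T_\gamma$, for the admissible weights
$$\varphi^z_\gamma=1_{|\gamma|=\ell}\;2\omega\sum_{\{i,j\}\subset\gamma}a_\gamma(i,j)(Q_z)_{ij}.$$
Each pair of vertices lies in $(1+o(1))/(n\omega^2)$ cycles of length $\ell$. The entries of $Q_z$ are bounded and its rows sum to zero. So, on expanding the sums below, every term in which an index of $Q_z$ appears nowhere else is negligible. With (14), we get, uniformly in $z,z'$,
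$$\sum_\gamma\varphi^z_\gamma\varphi^{z'}_\gamma=\frac2n\operatorname{tr}(Q_zQ_{z'})+o(n),\qquad\sum_\gamma\varphi^z_\gamma\theta_\gamma(y)=\frac{\sqrt\lambda}n\,y^{\mathsf T}Q_zy+O(n|\bar y|)+o(n).\tag{18}$$

Use the edge times of Section A as the random order of the algorithm. Let $M_t$ include only the cycles completed by time $t$. For fixed $\beta>0$, set
$$H_t=M_t+\sqrt{1-t^\ell}\,W+\frac{(1-t^\ell)\sqrt\lambda-s}n\,yy^{\mathsf T},\qquad\mathcal F(t)=\mathbb E\log\sum_ze^{\beta\operatorname{tr}(H_tQ_z)} .$$
Let $\mathbb E_G$ and $\operatorname{Var}_G$ refer to the associated Gibbs measure on $z$.

Revealing the edge $e$ adds $(A_e-\Psi_e)F_e(\varphi^z)$ to $\operatorname{tr}(H_tQ_z)$. On an overwhelming event, $\|B\|\lesssim\sqrt n$ and $\max_{\mathcal U}|\Psi_e|\le n^{-1/5}$, so these increments are uniformly bounded. Elsewhere they are polynomially bounded. By Taylor's formula and the cubic estimate of Lemma 3, the contribution of the edges to $(1-t)\mathcal F'(t)$ is
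$$\mathbb E\sum_{e\in\mathcal U}\Big[\beta(h_e-\Psi_e)\,\mathbb E_GF_e(\varphi^z)+\frac{\beta^2}2\operatorname{Var}_GF_e(\varphi^z)\Big]+O(n^{7/8+o(1)}).$$
By Lemma 2, we may replace $h_e-\Psi_e$ by $F_e(\theta(y))$. The labels and two Gibbs samples $z,z'$ take $e^{O(n)}$ values, so Lemma 3 applies. By (18), the contribution of the edges to $\mathcal F'(t)$ is
$$\ell t^{\ell-1}\,\mathbb E\,\mathbb E_G\Big[\frac{\beta\sqrt\lambda}n\,y^{\mathsf T}Q_zy+\frac{\beta^2}n\operatorname{tr}(Q_z^2-Q_zQ_{z'})\Big]+o(n)+O\Big(\frac{n^{7/8+o(1)}}{1-t}\Big).$$
By Gaussian integration by parts, the other terms of $H_t$ contribute exactly the negative of the main term. As $\mathcal F'$ is polynomially bounded, the factor $1/(1-t)$ costs only a logarithm after integration. So $\mathcal F(1)-\mathcal F(0)=o(n)$. Finally, $\mathcal F/\beta$ differs from the expected maximum by at most $n\log|\mathcal Z|/\beta$. Letting $\beta\to\infty$ proves (17).

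**Step 2: the semidefinite program.** Let $\mathrm{SDP}(H)$ be the maximum of $\operatorname{tr}(HX)$ over $X\succeq0$ with unit diagonal. Let $\mathrm{Gr}(H)$ be the supremum of $\sum H_{ij}\,u_i\cdot u_j'$ over unit vectors $u_i,u_j'$ of a Hilbert space. Grothendieck's inequality [17] gives $\mathrm{Gr}(H)\le2\max_{u,u'\in\{\pm1\}^n}u^{\mathsf T}Hu'$. By (17) with $\mathcal Z=\{\pm1\}^2$, we obtain $\mathbb E\,\mathrm{Gr}(PH_jP)=O(n)$ for $j=0,1$.

Fix $\eta>0$, and write a feasible matrix as $X_{ij}=u_i\cdot u_j$. Let $\Gamma$ have $r$ rows and independent $\mathcal N(0,1/r)$ entries. Round each $\Gamma u_i$ to the nearest point $z_i$ of a finite net $\mathcal Z$ of the unit sphere of $\mathbb R^r$. For $r$ large and the net fine, depending only on $\eta$, we have $\mathbb E\|z_i-\Gamma u_i\|^2\le\eta^2$. Viewing $z_i$ and $\Gamma u_i$ as unit vectors of $L^2$ gives
$$0\le\mathrm{SDP}(H)-\max_{z\in\mathcal Z^n}\sum_{i,j}H_{ij}\,z_i\cdot z_j\le2\eta\,\mathrm{Gr}(H).$$
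Since $\eta$ is arbitrary, (17) implies
$$\mathbb E\,\mathrm{SDP}(PH_1P)=\mathbb E\,\mathrm{SDP}(PH_0P)+o(n).\tag{19}$$

**Step 3: conclusion.** For $s=\sqrt\lambda$, the right side of (19) is at most $n\mathbb E\|W\|+o(n)=2n+o(n)$.

For $s=0$ we use [22, Theorem 5(b)]. It states that, for $\lambda>1$, there is $\eta_\lambda>0$ such that $\mathrm{SDP}(W+\sqrt\lambda\,\mathbf 1\mathbf 1^{\mathsf T}/n)\ge(2+\eta_\lambda)n$ with probability tending to one. The matrix $\operatorname{diag}(y)H_0\operatorname{diag}(y)$ has this law and is independent of $y$. Conjugating its optimizer back gives an optimizer $X$ for $H_0$ with $\mathbb E\,\mathbf 1^{\mathsf T}X\mathbf 1=n$.

The nuclear norm of $X-PXP$ is $O((\mathbf 1^{\mathsf T}X\mathbf 1)^{1/2})$. Hence $\mathbb E\,\mathrm{SDP}(PH_0P)\ge(2+\eta_\lambda)n-o(n)$.

The matrix $\hat X$ is nearly optimal for $PH_1P$ when $s=0$, and feasible when $s=\sqrt\lambda$. Subtracting the two bounds gives
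$$\frac{\sqrt\lambda}n\,\mathbb E\,y^{\mathsf T}P\hat XPy\ge\eta_\lambda n-o(n).$$
Removing $P$ changes the quadratic form by $O(n^2|\bar y|)$. By the Schur product theorem, the entrywise arcsine of $\hat X$ dominates $\hat X$ in the semidefinite order. As in Nesterov's analysis of Gaussian rounding [23],
$$\mathbb E(\hat y^{\mathsf T}y)^2=\frac2\pi\,\mathbb E\,y^{\mathsf T}\arcsin[\hat X]\,y\ge\Big(\frac{2\eta_\lambda}{\pi\sqrt\lambda}-o(1)\Big)n^2 .\qquad∎$$
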